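# Identification of an average treatment effect from a random subset of the confounders

Claude

*Autonomous unpublished manuscript*

Running headline: Treatment effects from a random subset of the confounders

**Abstract**

The theory of covariate selection starts from a reservoir of covariates given which the treatment is unconfounded, and looks for subsets with the same property. When there are many weak confounders, no proper subset need be sufficient, and a study is unlikely to have recorded all of them. In this paper we show that a sufficient set need not be observed. Suppose that each covariate in the reservoir is recorded with probability $q>0$, the others being missing for all individuals. Then the distribution of the recorded variables determines the average treatment effect, up to an error that vanishes with the largest contribution of a single covariate to the outcome regression. The result is non-parametric and uniform in the number of covariates. It allows for heterogeneous effects, dependent covariates and any propensity score bounded away from zero and one. Knowledge of $q$ can be replaced by a lower bound together with knowledge of the residual variance of the outcome. Finally, for correlated Gaussian covariates and Lipschitz regressions with partial derivatives bounded by $\delta$, we show that the minimax error is of exact order $\min\{1,\log(1/q)/\log(1/\delta)\}$ for $q,\delta\le1/2$.

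Key words: Appell polynomials, extrapolation, minimal sets of covariates, Neyman-Rubin model, unmeasured confounding.

## 1 Introduction

We consider an observational study of a binary treatment in which only some of the confounders have been recorded. De Luna, Richardson and Waernbaum (2008) asked how far a reservoir of covariates can be reduced when an average treatment effect is estimated non-parametrically. They defined subsets given which the treatment remains unconfounded, and gave conditions under which these are minimal and identified. Later work has dealt with efficiency (Rotnitzky and Smucler, 2020) and with inference after selection (Belloni, Chernozhukov and Hansen, 2014); see the review by Guo, Lundborg and Zhao (2022). In all of this work a sufficient set must be observed, so that a minimal set marks the limit of the reduction. If treatment and outcome both depend on a multitude of small causes, the only sufficient set may be the whole reservoir. Adjusting for half of it then leaves a bias which does not vanish, however many covariates that half contains.

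A long-standing hope is that the recorded covariates reveal something about the missing ones. Altonji, Elder and Taber (2005) modelled the recorded covariates as a random draw from all the relevant ones, and used this to bound the effect in index models. Altonji, Conley, Elder and Taber (2019) developed bounds under a factor model. Oster (2019) determined a linear regression coefficient, up to the roots of a polynomial equation, from a maximal $R^2$ and a coefficient of proportional selection. Her omitted variables are uncorrelated with the controls. Diegert, Masten and Poirier (2025) showed that random sampling of correlated covariates does not in general justify the customary value of that coefficient. Closest to this paper, Loh and Vansteelandt (2021) proposed to follow the estimate as recorded covariates are removed, and to extrapolate its path to larger sets. To our knowledge, it has remained open whether random recording identifies the effect without a parametric model and without a model for the dependence between recorded and missing covariates.

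In this paper we show that it does, in the limit where single covariates have small effects (Theorems 8 and 10). The confounders left out may together account for nearly all of the bias. No instrument is needed, and no variable has to be designated as a proxy as in Miao, Geng and Tchetgen Tchetgen (2018). For Gaussian covariates we also find the best possible accuracy, jointly in the recorded fraction and in the size of the individual effects (Theorem 12).

The argument has two steps. We first construct an adjusted contrast which is a polynomial of bounded degree in the indicators of the covariates used, and which can be computed from those covariates alone. Polynomial approximation of an inverse covariance matrix was used for a different purpose by Kong and Valiant (2018). We then extrapolate this polynomial to the whole reservoir, in the spirit of Horvitz and Thompson (1952) and Good and Toulmin (1956). The main obstacle is that a covariate without any direct effect may be correlated with an aggregate of many others. Whether it happens to be recorded can then ruin the extrapolation. Proposition 7 removes this obstacle for every bounded polynomial.

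Section 2 introduces the model and the adjusted contrast. Section 3 deals with extrapolation, and Section 4 with identification. The optimal accuracy is derived in Section 5, and Section 6 discusses the limits of the results.

## 2 Assumptions and estimators

### 2.1 The Neyman-Rubin model with unrecorded covariates

Let $T\in\{0,1\}$ be the treatment, $Y_0,Y_1$ the potential outcomes and $Y=Y_T$ the observed outcome. The estimand is $\beta=E(Y_1-Y_0)$. The reservoir is $\mathbf X=(X_1,\dots,X_p)$, with all moments finite. We write $[p]=\{1,\dots,p\}$, and $\mathbf X_A$ for the covariates indexed by $A\subseteq[p]$. For $t=0,1$, let $e_t=\Pr(T=t\mid\mathbf X)$ and $\mu_t=E(Y_t\mid\mathbf X)$. We assume

(A.1) $Y_t\perp\!\!\!\perp T\mid\mathbf X$ and $EY_t^2\le1$, for $t=0,1$;

(A.2) $e_t\ge\eta>0$, for $t=0,1$;

(A.3) the set $S$ of recorded covariates contains each $j\in[p]$ independently with probability $q>0$, independently of the individuals' data.

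The set $S$ is drawn once for the whole study. By a *rule* we mean a function of the joint distribution of $(\mathbf X_S,T,Y)$. It may use stated constants such as $q$, but not $p$. Its error is $E_S|\hat\beta-\beta|$, where the expectation is over $S$. This is the error that remains with an unlimited number of individuals. Since $|\beta|\le2$, rules are always truncated to $[-2,2]$.

**Example 1** *Let the covariates be independent standard normal, and let $U=p^{-1/2}\sum_jX_j$. Let $e_1$ be a strictly increasing function of $U$, and $Y_t=(t+U)/2$. No proper subset of $\mathbf X$ is sufficient, and the bias from adjusting for $\mathbf X_S$ does not vanish as $p\to\infty$ if $q<1$. However,*
$$\beta=\frac{\operatorname{Cov}(T,Y)-\sum_j\operatorname{Cov}(T,X_j)\operatorname{Cov}(Y,X_j)}{\operatorname{Var}(T)-\sum_j\operatorname{Cov}(T,X_j)^2},$$
*and each sum is recovered in the limit by summing over $S$ and dividing by $q$.*

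The example relies on linearity, a constant effect and uncorrelated covariates. We dispense with all three.

### 2.2 Conditions on the covariates and the regressions

Let $\mathcal P_d(A)$ be the space of polynomials in $\mathbf X_A$ of degree at most $d$, and let $\mathcal P_d=\mathcal P_d([p])$. If a covariate takes only $k$ values, its exponent is restricted to be less than $k$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm and $\operatorname{dist}$ for the $L^2$ distance. The condition on the covariates is the following.

(A.4) For each $d\ge1$ there is a constant $\kappa_d\ge1$ such that
$$\kappa_d^{-1}\operatorname{Var}(P)\le E|\nabla P|^2\le\kappa_d\operatorname{Var}(P)\qquad\text{for all }P\in\mathcal P_d .$$

For $d=1$ this is the usual requirement that the eigenvalues of the covariance matrix be bounded away from zero and infinity. The constants may be arbitrarily large, so that the dependence need not be weak.

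Fix a sequence $a_d\to0$. We call a function $f(\mathbf X)$ *$\delta$-diffuse* if
$$\operatorname{dist}\{f,\mathcal P_d([p]\setminus H)\}\le a_d+\delta|H|\qquad\text{for all }d\ge1\text{ and }H\subseteq[p].$$
With $H=\emptyset$ this is the approximation condition underlying series estimation. The second term says that little is lost when a few covariates are withheld.

(A.5) For each $t=0,1$, at least one of $\mu_t$ and $1/e_t$ is $\delta$-diffuse.

Thus, if the outcome regressions are diffuse, the treatment assignment is restricted only by (A.1) and (A.2). It may even be driven by a single unrecorded covariate.

**Proposition 2** *Let $\kappa\ge1$.*

*i) Let $\mathbf X$ have density $\exp(-\psi)$ with $\kappa^{-1}I\le\nabla^2\psi\le\kappa I$. Then (A.4) holds with $\kappa_d=\kappa d$. Moreover, every continuously differentiable $f$ with $|\nabla f|\le L$ and $\max_j|\partial_jf|\le\delta\kappa^{-1/2}$ is $\delta$-diffuse, with $a_d=CL(\kappa/d)^{1/2}$ for an absolute constant $C$.*

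*ii) Let $\mathbf X\in\{0,1\}^p$ be Markov with respect to an undirected graph of maximal degree at most $\kappa$. Suppose that all conditional probabilities of $X_j$ given the other covariates $\mathbf X_{-j}$ are at least $1/\kappa$, and that $\operatorname{Var}(g)\le\kappa\sum_jE\operatorname{Var}(g\mid\mathbf X_{-j})$ for all $g$. Then (A.4) holds with $\kappa_d$ depending only on $\kappa$ and $d$.*

The proof is given in Appendix C.

### 2.3 Series adjustment

Fix $d$. For each monomial $x^\alpha$ in $\mathcal P_d$, let $\phi_\alpha$ be the linear combination of the monomials $x^{\alpha'}$, $\alpha'\le\alpha$, which satisfies
$$E\,\partial^{\alpha'}\phi_\alpha=1(\alpha'=\alpha)\qquad\text{for all }\alpha'.$$
The equations are triangular, so that $\phi_\alpha$ exists and is unique. These are the Appell polynomials, suitably normalized; for instance, $\phi_0=1$, and those of degree one are $X_j-EX_j$. Their essential property here is that $\phi_\alpha$ is determined by the distribution of the covariates appearing in $x^\alpha$. Orthogonal polynomials do not have this property when the covariates are dependent.

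**Lemma 3** *Assume (A.4), and let $\Lambda=(2d\kappa_d)^d$. If $P=\sum_\alpha c_\alpha\phi_\alpha\in\mathcal P_d$, then $\Lambda^{-1}|c|^2\le EP^2\le\Lambda|c|^2$.*

**Proof.** We have $c_\alpha=E\partial^\alpha P$. Let $n_k=\sum_{|\alpha|=k}E(\partial^\alpha P)^2$, so that $n_0=EP^2$ and $n_{d+1}=0$. The two inequalities in (A.4), applied to each $\partial^\alpha P$, give
$$n_k\le\sum_{|\alpha|=k}c_\alpha^2+d\kappa_dn_{k+1},\qquad n_{k+1}\le\kappa_dn_k .$$
The first yields $n_0\le(d\kappa_d)^d|c|^2$. The second yields $|c|^2\le\sum_kn_k\le(d+1)\kappa_d^dn_0$. ■

Let $\phi$ be the vector of the $\phi_\alpha$, and put $G_t=E\{1(T=t)\phi\phi'\}$ and $b_t=E\{1(T=t)Y\phi\}$. We identify a set $A$ with its indicator vector $z=\mathbf 1_A$. Let $Z$ be the diagonal matrix with entries $\prod_{j:\alpha_j>0}z_j$, which selects the polynomials in $\mathbf X_A$. For an integer $K\ge1$, define
$$m_{t,A}=\phi'\Lambda^{-1}\sum_{k=0}^{K-1}Z\{(I-G_t/\Lambda)Z\}^kb_t. \tag{1}$$
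This is the result of $K$ gradient steps towards the least squares fit of $Y$ on $\mathcal P_d(A)$ in treatment group $t$. With $\sigma^2=E\operatorname{Var}(Y\mid T,\mathbf X)$, define the adjusted contrast and the excess residual variance by
$$\theta(A)=E(m_{1,A}-m_{0,A}),\qquad R(A)=E(Y-m_{T,A})^2-\sigma^2 .$$
Both $\theta(A)$ and $R(A)+\sigma^2$ are determined by the distribution of $(\mathbf X_A,T,Y)$. By (1), both are polynomials in $z$ of degree at most $D=2dK$, whatever the value of $p$.

**Lemma 4** *Assume (A.1), (A.2) and (A.4), and let $\rho=1-\eta/\Lambda^2$. For every $A$,*
$$|\theta(A)-\beta|\le\sum_t\operatorname{dist}\{\mu_t,\mathcal P_d(A)\}\operatorname{dist}\{1/e_t,\mathcal P_d(A)\}+2\eta^{-1/2}\rho^K, \tag{2}$$
$$\frac\eta2\{\theta(A)-\beta\}^2\le R(A)\le\min\Big[2,\ \sum_t\operatorname{dist}\{\mu_t,\mathcal P_d(A)\}^2+2\rho^{2K}\Big]. \tag{3}$$

**Proof.** Write $\|f\|_t^2=E(e_tf^2)$ and $m=m_{t,A}$. Let $m^*$ be the projection of $\mu_t$ on $\mathcal P_d(A)$ in this norm. By (A.1), $b_t=E(e_t\mu_t\phi)$. By Lemma 3, the block of $G_t$ selected by $Z$ has its eigenvalues in $[\eta/\Lambda,\Lambda]$. Since (1) is a truncated Neumann series for its inverse, $\|m-m^*\|_t\le\rho^K\|m^*\|_t\le\rho^K$.

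For any $w\in\mathcal P_d(A)$, orthogonality gives
$$E(m^*-\mu_t)=E\{e_t(1/e_t-w)(m^*-\mu_t)\}.$$
The Cauchy-Schwarz inequality and the bound $|Ef|\le\eta^{-1/2}\|f\|_t$ now give (2). Finally, $R(A)=\sum_t\|m_{t,A}-\mu_t\|_t^2$, and
$$\|m-\mu_t\|_t^2=\|m-m^*\|_t^2+\|m^*-\mu_t\|_t^2\le\|\mu_t\|_t^2\le1 .$$
Together with the preceding bounds this gives (3). ■

## 3 Extrapolating over subsets of the covariates

### 3.1 Preliminary results

A function $F$ of the subsets of $[p]$ has a unique extension to a polynomial on $\mathbb R^p$ that is affine in each coordinate. We say that $F$ has degree at most $D$ if this extension does. In that case, for any real $\lambda$,
$$F(\lambda\mathbf 1_S)=\sum_{A\subseteq S,\ |A|\le D}\lambda^{|A|}\sum_{B\subseteq A}(-1)^{|A\setminus B|}F(B). \tag{4}$$
The right-hand side involves only small subsets of the recorded covariates. We write $\mathbf 1=\mathbf 1_{[p]}$ and $\partial_B=\prod_{j\in B}\partial_j$.

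The next lemma is a variant of known bounds on the influences of bounded polynomials (Dinur, Friedgut, Kindler and O'Donnell, 2007; Filmus, Hatami, Keller and Lifshitz, 2016). In this subsection $C$ denotes absolute constants.

**Lemma 5** *Let $F$ have degree at most $D$, where $D\ge1$, and let $|F|\le1$ on $\{0,1\}^p$. Then $|F|\le(6r)^D$ on $[-r,r]^p$ for $r\ge1$. Moreover, for $\tau\in[0,1]$, the weights $w_j(F)=\{\sum_{B\ni j}|\partial_BF(\tau\mathbf 1)|^2\}^{1/2}$ satisfy*
$$\sum_jw_j(F)\le C^D,\qquad w_j(F)\le C^D\max_{\{0,1\}^p}|\partial_jF| .$$

**Proof.** The values of $F$ on $[0,1]^p$ are averages of its values at the vertices. The first claim follows from Chebyshev's bound on the growth of a univariate polynomial, applied along lines through the centre of the cube.

For $x\in[-2,2]^p$ and a sign vector $s$, the polynomial $u\mapsto F(x+us)$ is therefore bounded by $18^D$ on $[-1,1]$. By Bernstein's inequality, its derivative at zero is at most $D\,18^D$. Hence $\sum_j|\partial_jF(x)|\le D\,18^D$.

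If $s$ is a uniformly random sign vector, then $w_j(F)^2=E|\partial_jF(\tau\mathbf 1+s)|^2$. The first claim, applied to $\partial_jF$, gives the bound on $w_j(F)$. A polynomial $g(s)$ of degree at most $D$ satisfies $Eg^4\le9^D(Eg^2)^2$ (Bonami, 1970), and hence $(Eg^2)^{1/2}\le3^DE|g|$ by Hölder's inequality. Summing over $j$ completes the proof. ■

**Proposition 6** *Assume (A.3), and let $F$ be as in Lemma 5. Suppose that $|F(A\cup\{j\})-F(A)|\le\gamma$ for all $A$ and $j$. Then $F(\mathbf 1_S/q)$ has mean $F([p])$ and variance at most $(C/q)^D\gamma$.*

**Proof.** The coordinates of $\mathbf 1_S/q$ are independent, with mean one and variance at most $1/q$. Expanding $F$ around $\mathbf 1$ gives the mean. With $\tau=1$, it also bounds the variance by $q^{-D}\sum_jw_j(F)^2$. Now use Lemma 5. ■

### 3.2 Influential covariates

Proposition 6 is not enough under our assumptions. In Example 1, add a covariate which has correlation $1/2$ with $U$ and no effect of its own. Assumptions (A.4) and (A.5) still hold, but including this covariate can change the adjusted contrast by a fixed amount. There may also be groups of such covariates at many different scales. We therefore delete a few recorded covariates before extrapolating. They are chosen by pairwise comparisons, as in Lepski (1990).

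Let $N\ge2$ be a power of two, and put
$$h_1=0,\qquad h_{i+1}=h_i+N^2(1+h_i)^{2D}.$$
For $H\subseteq S$, define
$$\Delta_i(H)=\max_{H'\subseteq S,\ |H'|\le h_i}\big|F(\lambda\mathbf 1_{S\setminus(H\cup H')})-F(\lambda\mathbf 1_{S\setminus H})\big| .$$
Let $\hat H_i$ minimize $\Delta_i$ among the subsets of $S$ with at most $h_i$ elements, and set
$$\hat F_\lambda=\frac1N\sum_{i=1}^NF(\lambda\mathbf 1_{S\setminus\hat H_i}). \tag{5}$$
By (4), this uses only the values of $F$ on subsets of $S$.

**Proposition 7** *Assume (A.3) with $q\ge q_0$, and let $1\le\lambda\le1/q$. Let $F$ take values in $\mathbb R$ or $\mathbb R^2$, have degree at most $D$, and satisfy $|F|\le1$ on $\{0,1\}^p$. Then there are non-random sets $H_1,\dots,H_N$, each with at most $h_N$ elements, such that*
$$E_S\Big|\hat F_\lambda-\frac1N\sum_{i=1}^NF(\lambda q\,\mathbf 1_{[p]\setminus H_i})\Big|\le C\,\frac{(\log_2N)^D}{N},$$
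*where $C$ depends only on $D$ and $q_0$.*

The proof is given in Appendix A. With $\lambda=1/q$, the proposition says that a random fraction of the covariates reveals the value of $F$ on all but a bounded number of them.

## 4 Identification of the average treatment effect

### 4.1 Known recording probability

**Theorem 8** *Fix $q$, $\eta$ and the sequences $(\kappa_d)$ and $(a_d)$. For every $\varepsilon>0$ there are a number $\delta>0$ and a rule $\hat\beta$ such that*
$$E_S|\hat\beta-\beta|\le\varepsilon$$
*for every $p$ and every distribution satisfying (A.1-A.5).*

**Proof.** Since $\|\mu_t\|\le1$ and $\|1/e_t\|\le1/\eta$, assumption (A.5) and inequality (2) give
$$|\theta([p]\setminus H)-\beta|\le2(a_d+\delta|H|+\rho^K)/\eta .$$
Choose $d$, and then $K$, so that $2(a_d+\rho^K)/\eta\le\varepsilon/3$. By (3), $|\theta|\le2+2\eta^{-1/2}$. We may thus apply Proposition 7 to a fixed multiple of $\theta$, with $\lambda=1/q$. Choose $N$ so that $\hat\theta_{1/q}$ differs from $N^{-1}\sum_i\theta([p]\setminus H_i)$ by at most $\varepsilon/3$ in mean absolute value. Finally, take $\delta=\eta\varepsilon/(6h_N)$ and $\hat\beta=\hat\theta_{1/q}$. None of these choices depends on $p$. ■

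The rule uses finitely many moments of $(\mathbf X_S,T,Y)$. Replacing them by sample moments from $n$ individuals perturbs each of the finitely many values (4) by an amount that tends to zero almost surely. The proof of Proposition 7 uses the minimization only through inequality (8) in Appendix A, which tolerates such perturbations. The resulting estimator therefore satisfies $\limsup_nE|\hat\beta_n-\beta|\le\varepsilon$.

Major confounders $\mathbf W$ are often recorded on purpose. If the assumptions hold conditionally on $\mathbf W$ with common constants, the rule can be applied given $\mathbf W$ and then averaged. The same device accommodates common factors, which (A.4) excludes.

**Corollary 9** *Assume (A.1-A.3) and $|Y_t|\le1$. Let $\mathbf X$ be Gaussian with covariance $\Gamma\Gamma'+\Psi$. Suppose that $\Gamma$ has $k$ columns and rows of squared length at most $\kappa$, and that $\kappa^{-1}I\le\Psi\le\kappa I$. Suppose also that $\mu_0$ and $\mu_1$ are continuously differentiable, with $|\nabla\mu_t|\le L$ and $\max_j|\partial_j\mu_t|\le\delta$. Then the conclusion of Theorem 8 holds, with $\delta$ and the rule depending only on $\varepsilon,q,\eta,\kappa,k$ and $L$.*

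The proof is given in Appendix C.

### 4.2 Unknown recording probability

Some information on the extent of what is missing is indispensable, since the recorded data are always compatible with $\mathbf X_S$ being the whole reservoir. Oster (2019) supplies it through the $R^2$ that the complete reservoir would attain. The non-parametric counterpart is $\sigma^2=E\operatorname{Var}(Y\mid T,\mathbf X)$. It is zero when the reservoir includes all determinants of the outcome, as in Altonji, Elder and Taber (2005).

**Theorem 10** *Fix $q_0>0$, $\eta$, $(\kappa_d)$ and $(a_d)$. For every $\varepsilon>0$ there are a number $\delta>0$ and a rule, which uses $\sigma^2$ but not $q$, with the following property. Its error is at most $\varepsilon$ whenever (A.1-A.4) hold with $q\ge q_0$, and $\mu_0$ and $\mu_1$ are $\delta$-diffuse.*

**Proof.** Choose $\gamma>0$ with $5\gamma+(8\gamma/\eta)^{1/2}\le\varepsilon$. Choose $d$ and $K$ with $4a_d^2+2\rho^{2K}\le\gamma/2$. Take a finite grid in $[1,1/q_0]$ which contains both endpoints and has mesh at most $\gamma/(2D^2)$. For each $\lambda$ in the grid, apply (5) to the pair $F=(\theta,R)$, obtaining $(\hat\theta_\lambda,\hat R_\lambda)$. The rule returns $\hat\theta_\lambda$ for the smallest $\lambda$ such that $\hat R_\lambda\le3\gamma$, and zero if there is none.

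Let $\lambda^*$ be the largest grid point not exceeding $1/q$. For $\lambda\le\lambda^*$, let $(\bar\theta_\lambda,\bar R_\lambda)$ be the non-random average in Proposition 7. Choose $N$ so that, with probability at least $1-\gamma$, all these pairs are estimated to within $\gamma$. Then choose $\delta$ with $4\delta^2h_N^2\le\gamma/2$.

By (3), $R([p]\setminus H)\le\gamma$ whenever $|H|\le h_N$. The polynomial $\tau\mapsto R(\tau\mathbf 1_{[p]\setminus H})$ maps $[0,1]$ into $[0,2]$. By Markov's inequality for polynomials, its derivative there is bounded by $2D^2$. Hence $\bar R_{\lambda^*}\le2\gamma$. On the event above, the rule therefore stops at some $\lambda\le\lambda^*$, and $\bar R_\lambda\le4\gamma$ at this point.

The pair $(\bar\theta_\lambda,\bar R_\lambda)$ is a convex combination of pairs $(\theta(A),R(A))$, and the first inequality in (3) defines a convex set. Thus $(\bar\theta_\lambda-\beta)^2\le8\gamma/\eta$, and the error is at most $\gamma+(8\gamma/\eta)^{1/2}$. Outside the event it is at most 4. ■

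### 4.3 The role of the assumptions

A covariate that carries all the confounding is missed with probability $1-q$, so that a condition like small $\delta$ is needed. The construction in Section 5, with $a=1/4$, shows that small partial derivatives alone do not suffice either: interactions of very high order must be controlled. Finally, (A.4) cannot simply be dropped.

**Example 11** *Let $q<1$ and $k=\lceil p^{1/4}\rceil$. Take $p+2k$ independent standard normal variables, conditioned to sum to zero. Let $U$ and $U'$ be the standardized sums of the first $p+k$ and the first $p$ of them. Their correlation tends to $2^{-1/2}$ as $p\to\infty$.*

*In a first population, the reservoir consists of the first $p+k$ variables, with $e_1=1/2+(\sin U)/4$, $Y_1=\sin U$ and $Y_0=0$. Its effect is zero. A second population has the first $p$ variables as its reservoir. It inherits their joint distribution with $(T,Y)$, and its potential outcomes are chosen to satisfy (A.1). Its effect is*
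$$E\Big\{\frac{\operatorname{Var}(\sin U\mid U')}{4E(e_1\mid U')}\Big\},$$
*which is bounded away from zero.*

*In each population, $\mu_1$ is a bounded Lipschitz function of a standardized sum. Deleting $h\le k$ terms changes this sum by $O\{(h/k)^{1/2}\}$ in $L^2$. Hence (A.5) holds with $a_d=O(d^{-1/2})$ and $\delta=O(k^{-1/2})$. By exchangeability, the distribution of the recorded variables depends only on $|S|$, in the same way in both populations. The two binomial distributions of $|S|$ merge in total variation. No rule can therefore have vanishing error in both.*

## 5 Optimal accuracy

Theorem 8 is qualitative, since the $\delta$ given by its proof is extremely small. For Gaussian covariates we can determine the exact order of the error.

Fix $\kappa\ge1$, $L>0$ and $\eta\le1/4$. Let $\mathcal G(\delta)$ consist of all distributions, for all $p$, which satisfy (A.1), (A.2) and

(B.1) $\mathbf X\sim N(0,\Sigma)$, where $\Sigma\ge\kappa^{-1}I$ and $\max_j\sum_l|\Sigma_{jl}|\le\kappa$;

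(B.2) each $f\in\{e_1,\mu_0,\mu_1\}$ is continuously differentiable, with $|\nabla f|\le L$ and $\max_j|\partial_jf|\le\delta$.

The matrix $\Sigma$ is unknown.

**Theorem 12** *Assume (A.3), let $0<q,\delta\le1/2$, and put $\ell=\log(1/\delta)/\log(1/q)$. There are positive constants $c$ and $C$, depending only on $\kappa,L$ and $\eta$, such that*
$$c\min(1,1/\ell)\le\inf_{\hat\beta}\ \sup_{\mathcal G(\delta)}E_S|\hat\beta-\beta|\le C\min(1,1/\ell).$$
*On the subclass where $\mu_0$ and $\mu_1$ are linear, there is a rule with error at most $C\delta^{c/\log(1/q)}$.*

The upper bounds are attained by the explicit formula (4) with $\lambda=1/q$, and are proved in Appendix B. In the natural scaling $\delta\asymp p^{-1/2}$, the error tends to zero even if the recorded fraction vanishes, provided that $q=p^{-o(1)}$.

**Proof of the lower bound.** Let $M=\lceil\delta^{-2}\rceil$ and $r=\lceil\log(2M)/\log(1/q)\rceil$, so that $r\le C\max(1,\ell)$. Divide $Mr$ independent standard normal covariates into $M$ groups of size $r$. Let $V_i$ be the sum modulo one of $\Phi(X_j)$ over group $i$, where $\Phi$ is the normal distribution function. Put
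$$f=a\sin\Big\{M^{-1/2}\sum_{i=1}^M\sin(2\pi V_i)\Big\},\qquad a=\frac{\min(1,L)}{4\sqrt r}.$$
Then $f$ is smooth, with $|f|\le1/4$, $|\partial_jf|\le3aM^{-1/2}\le\delta$ and $|\nabla f|\le3a\sqrt r\le L$. The $V_i$ are independent and uniform, so that $Ef=0$. Since $M\ge4$ and $0\le\cos u\le1-u^2/4$ for $|u|\le1$,
$$Ef^2\ge\frac{a^2}2\Big\{1-\Big(1-\frac1{2M}\Big)^M\Big\}\ge\frac{a^2}6 .$$

Consider two populations with binary $Y_1$ and $Y_0=0$. In the first, $e_1=\mu_1=1/2+f$. In the second, $e_1=1/2$ and $\mu_1=1/2+2Ef^2$. Both belong to $\mathcal G(\delta)$, and they give the same distribution of $(T,Y)$. Their effects differ by $2Ef^2$.

With probability at least $1-Mq^r\ge1/2$, every group has an unrecorded member. In that case $(V_1,\dots,V_M)$ is independent of $\mathbf X_S$, and the two distributions of $(\mathbf X_S,T,Y)$ coincide. Every rule thus has error at least $Ef^2/2\ge a^2/12$ in one of the populations. ■

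## 6 Discussion

We have shown that observing a sufficient set of covariates is not necessary for learning an average treatment effect. When confounding is spread over many covariates, the effect is determined by the way in which adjusted contrasts vary over the subsets of a random part of the reservoir. By (4), each of these contrasts involves only a bounded number of covariates, and each may be badly biased. A minimal set thus limits the reduction that adjustment can achieve, but not the reduction that identification permits.

Random recording replaces unconfoundedness given the recorded covariates, and like it cannot be verified from the data. It holds by design if an investigator who cannot afford a long list of measurements draws the ones to be taken at random. Otherwise it is a substantive assumption, and $q$ or $\sigma^2$ is best treated as a sensitivity parameter.

The error bounds concern an unlimited number of individuals. We have not determined the optimal dependence on the sample size, and the search in (5) is not computationally practical. Theorem 12 shows that slow convergence is unavoidable in the non-parametric model, so that applications are likely to require restrictions on interactions. The optimal rate under (A.4) and (A.5) alone remains open.

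## A Extrapolation in the presence of influential covariates

Throughout this appendix, $F$ is as in Proposition 7, $r=1/q_0$, and constants depend only on $D$ and $q_0$. Lemma 5 is applied to each component of $F$.

### A.1 Preliminaries

The following lemma uses the dyadic decomposition of a triangular array; compare Kwapień and Pełczyński (1970).

**Lemma 13** *Let $J_1,\dots,J_N$ be disjoint subsets of $[p]$. Let $F_i$ be $F$ with the coordinates in $J_1\cup\dots\cup J_{i-1}$ set to zero, and define*
$$o_i(x)=\max\{|F_i(x+v)-F_i(x)|:\ v\text{ is supported in }J_i,\ \|v\|_\infty\le r\}.$$
*Then $\sum_io_i(x)\le C(\log_2N)^D$ for all $x\in[0,r]^p$.*

**Proof.** It is enough to treat real-valued $F$. Let $v_i$ attain the $i$th maximum, and let $s_i$ be the sign of the corresponding difference. Let $u_l$ equal $-x$ on $J_l$ and zero elsewhere, and put $U_i=\sum_{l<i}u_l$. Then
$$\sum_io_i(x)=\sum_is_i\{F(x+U_i+v_i)-F(x+U_i)\}.$$
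Write $F(x+u)=\sum_{k\le D}Q_k(u,\dots,u)$, where $Q_k$ is a symmetric $k$-linear form. By Lemma 5 and polarization, $|Q_k|\le C$ when all its arguments lie in $[-r,r]^p$. The sum above consists of a bounded number of terms of the form
$$\sum_is_iQ_k(v_i,\dots,v_i,U_i,\dots,U_i), \tag{6}$$
in each of which the first argument is $v_i$.

We represent the other arguments as averages of vectors that do not depend on $i$. With independent random signs $\xi_l$, we have $v_i=E(\xi_iW)$, where $W=\sum_l\xi_lv_l$.

For $U_i$, fix a level $n\in\{1,\dots,\log_2N\}$, and attach independent random signs to the dyadic intervals of length $2^n$ in $\{1,\dots,N\}$. Let $W^{(n)}$ be the sum of the $u_l$ with $l$ in the left half of an interval, each multiplied by the sign of that interval. Let $\xi_i^{(n)}$ be the sign of the interval containing $i$ if $i$ lies in its right half, and zero otherwise. Each pair $l<i$ is split between the halves of exactly one interval. Hence $U_i=\sum_nE(\xi_i^{(n)}W^{(n)})$. The vectors $W$ and $W^{(n)}$ lie in $[-r,r]^p$, because the $J_l$ are disjoint.

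Insert independent copies of these representations in all arguments of (6) but the first. This turns (6) into a sum of at most $(\log_2N)^D$ expectations of the form
$$E\,Q_k\Big(\sum_i\zeta_iv_i,W_2,\dots,W_k\Big),\qquad|\zeta_i|\le1 .$$
All arguments lie in $[-r,r]^p$, so that each expectation is bounded by $C$. ■

### A.2 Proof of Proposition 7

Put $y=\lambda\mathbf 1_S$ and $\tau=\lambda q\le1$. The coordinates of $y$ are independent, lie in $[0,r]$ and have mean $\tau$.

Let $H_1=\emptyset$. Given $H_i$, let $F_i$ be $F$ with the coordinates in $H_i$ set to zero. Let $J_i$ consist of the $h_{i+1}-h_i$ coordinates outside $H_i$ with the largest weights $w_j(F_i)$, or of all of them if fewer remain. Set $H_{i+1}=H_i\cup J_i$. These sets are non-random, and $|H_i|\le h_i$. By Lemma 5, the weights sum to at most $C$, so that those outside $J_i$ are at most $C/(h_{i+1}-h_i)$. Hence
$$\sum_{B\not\subseteq J_i}|\partial_BF_i(\tau\mathbf 1)|^2\le\sum_{j\notin J_i}w_j(F_i)^2\le\frac{C}{N^2(1+h_i)^{2D}} .$$

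The products $\prod_{j\in B}(y_j-\tau)$ are orthogonal. Expanding $F_i$ and its derivatives around $\tau\mathbf 1$ therefore shows that both
$$E\big|F_i(y)-E\{F_i(y)\mid y_{J_i}\}\big|^2\qquad\text{and}\qquad E\chi_i^2,\quad\text{where }\chi_i^2=\sum_{B\not\subseteq J_i}|\partial_BF_i(y)|^2,$$
are at most $CN^{-2}(1+h_i)^{-2D}$. The conditional expectation is the value of $F_i$ at the point which equals $y$ on $J_i$ and $\tau$ elsewhere. Consequently,
$$E|F_i(y)-F_i(\tau\mathbf 1)|\le o_i(\tau\mathbf 1)+C/N. \tag{7}$$

Next, compare the deletions of $\hat H_i$ and of $H_i\cap S$ with the deletion of their union. Since $F_i(y)=F(\lambda\mathbf 1_{S\setminus H_i})$, we obtain
$$|F(\lambda\mathbf 1_{S\setminus\hat H_i})-F_i(y)|\le\Delta_i(\hat H_i)+\Delta_i(H_i\cap S)\le2\Delta_i(H_i\cap S). \tag{8}$$
For any $H'\subseteq S$ with $|H'|\le h_i$,
$$F_i(y-\lambda\mathbf 1_{H'})=\sum_{B\subseteq H',\ |B|\le D}(-\lambda)^{|B|}\partial_BF_i(y).$$
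The terms with $B\subseteq J_i$ sum to $F_i(y-\lambda\mathbf 1_{H'\cap J_i})$, which is within $o_i(y)$ of $F_i(y)$. There are at most $(1+h_i)^D$ other terms, each bounded by $r^D\chi_i$. These bounds do not depend on $H'$, and so
$$E\Delta_i(H_i\cap S)\le E\,o_i(y)+C/N. \tag{9}$$

Combine (7)-(9), average over $i$, and apply Lemma 13 at $x=y$ and at $x=\tau\mathbf 1$. Since $F_i(\tau\mathbf 1)=F(\tau\mathbf 1_{[p]\setminus H_i})$, the proposition follows. ■

## B Proof of the upper bounds in Theorem 12

Constants in this appendix depend only on $\kappa$, $L$ and $\eta$. The contrast of Section 2.3 has too high a degree for the present purpose. We reduce the degree by preconditioning the iteration, and by enlarging the polynomial space gradually as in multigrid methods.

### B.1 Preliminaries

We use the Wiener chaos expansion (Janson, 1997, Chapters 2-4). For a symmetric array $u$ of order $r$, let $W_r(u)=\sum u_{j_1\dots j_r}:\!X_{j_1}\cdots X_{j_r}\!:$, where the colons denote the Wick product. Every $f\in L^2$ is an orthogonal sum $\sum_rW_r(f_r)$. Moreover,
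$$\|W_r(u)\|^2=r!\,\langle u,\Sigma^{\otimes r}u\rangle,\qquad\partial_jW_r(u)=rW_{r-1}\{u(j,\cdot)\}, \tag{10}$$
and the entries of $r!\,\Sigma^{\otimes r}f_r$ are the moments $E(f:\!X_{j_1}\cdots X_{j_r}\!:)$. It follows from (10) and $\Sigma\le\kappa I$ that $\operatorname{dist}(f,\mathcal P_d)^2\le\kappa E|\nabla f|^2/(d+1)$.

For $A\subseteq[p]$, now let $Z=\operatorname{diag}(\mathbf 1_A)$ and $M_k=Z\{(I-\Sigma/\kappa)Z\}^k\Sigma/\kappa$. Define
$$\mathcal K_{d,A}f=\sum_{r=0}^dW_r\Big(\sum_{k_1+\dots+k_r\le2\kappa^2d}(M_{k_1}\otimes\dots\otimes M_{k_r})f_r\Big),$$
where the $k_i$ are non-negative and the term with $r=0$ is $Ef$. This operator is a polynomial in $\mathbf 1_A$ of degree at most $3\kappa^2d$. Each $M_k$ ends with the factor $Z\Sigma$. Hence $\mathcal K_{d,A}f$ is determined by $\Sigma_{AA}$ and the moments $E(fP)$, $P\in\mathcal P_d(A)$.

Write $|f|_*=\max_j\|\partial_jf\|$, and let $\Pi_{d,A}$ be the orthogonal projection on $\mathcal P_d(A)$.

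**Lemma 14** *Under (B.1), for $d\ge1$, the operator $\mathcal K_{d,A}$ is self-adjoint, and $\Pi_{d,A}/2\le\mathcal K_{d,A}\le\Pi_{d,A}$. Moreover,*
$$|\mathcal K_{d,A}f|_*\le C^d|f|_*,\qquad\|\mathcal K_{d,A\cup\{j\}}f-\mathcal K_{d,A}f\|\le C^d|f|_* .$$

**Proof.** The operator vanishes on the orthogonal complement of $\mathcal P_d(A)$. On vectors supported in $A$, the matrix $M_k$ acts as $(I-\Sigma_{AA}/\kappa)^k\Sigma_{AA}/\kappa$. The Wick products of the principal components of $\mathbf X_A$ are thus an orthogonal basis of eigenfunctions in $\mathcal P_d(A)$. For a product of $r$ components, the eigenvalue is the probability that a sum of $r$ independent geometric variables is at most $2\kappa^2d$. Their success probabilities are eigenvalues of $\Sigma_{AA}/\kappa$, and hence at least $\kappa^{-2}$. By Markov's inequality, the eigenvalue lies in $[1/2,1]$.

For the other claims, (10) gives $\sqrt{r!}\,\max_l|f_r(l,\cdot)|\le C^r|f|_*$ for $r\ge1$. Each $M_k$ has operator norm at most one and absolute row sums at most $2^k$. Fixing the first index of $(M_{k_1}\otimes\dots\otimes M_{k_r})f_r$ therefore leaves an array of norm at most $2^{k_1}\max_l|f_r(l,\cdot)|$. There are at most $C^d$ terms, so that (10) gives the first bound.

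Adding $j$ to $A$ adds to $Z$ the projection on the $j$th coordinate. Replace the at most $3\kappa^2d$ occurrences of $Z$ in a term one at a time. In each resulting difference, one tensor factor has the form $uv'$ with $|u|\le1$ and $\sum_l|v_l|\le C^d$. The other factors have operator norm at most one. Applied to the symmetric array $f_r$, such a product gives an array of norm at most $C^d\max_l|f_r(l,\cdot)|$. Summing and using (10) gives the second bound. ■

### B.2 Construction and analysis of the rule

Fix $t$, and let $1\le d_1\le\dots\le d_n$ be integers with sum $s$. For $g=\mu_t$ and for $g=1/e_t$, define
$$g^0=0,\qquad g^i=g^{i-1}+\mathcal K_{d_i,A}\{e_t(g-g^{i-1})\}. \tag{11}$$
Denote the final iterates by $m$ and $w$ respectively, and put
$$F_t(A)=E\{m+1(T=t)\,w\,(Y-m)\},\qquad F=F_1-F_0 .$$
For a polynomial $P$ in $\mathbf X_A$, we have $E(e_tP)=E\{1(T=t)P\}$ and $E(e_t\mu_tP)=E\{1(T=t)YP\}$. Hence $F(A)$ is determined by the distribution of $(\mathbf X_A,T,Y)$. Its degree is at most $Cs$, and
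$$F_t(A)-E\mu_t=E\{e_t(m-\mu_t)(1/e_t-w)\}. \tag{12}$$
The rule is $\hat\beta=F(\mathbf 1_S/q)$.

*Convergence of the iteration.* On $\mathcal P_{d_i}(A)$, the map $u\mapsto\mathcal K_{d_i,A}(e_tu)$ is self-adjoint for the norm $\|\cdot\|_t$ used in Lemma 4. Its eigenvalues lie in $[\eta/2,1]$, by Lemma 14 and the inequalities
$$\eta\|u\|_t^2\le\|u\|_t^4/\|u\|^2\le\|\Pi_{d_i,A}(e_tu)\|^2\le\|u\|_t^2 .$$
Let $g_i^*$ be the projection of $g$ on $\mathcal P_{d_i}(A)$ in this norm. Then $\mathcal K_{d_i,A}\{e_t(g-g_i^*)\}=0$, and so
$$\|g^i-g_i^*\|_t\le(1-\eta/2)\|g^{i-1}-g_i^*\|_t. \tag{13}$$
By Pythagoras' theorem, $\|g^i-g\|_t$ is non-increasing in $i$. Thus $\|g^i-g\|\le C$, and by (12), $|F(A)|\le C$ for all $A$.

*Effect of a single covariate.* By (B.2) and the product rule,
$$|e_t(g-g^{i-1})|_*\le C\delta+|g^{i-1}|_* .$$
Lemma 14 and induction in (11) give $|g^i|_*\le C^s\delta$. Let $\tilde g^i$ be the iterates for $A\cup\{j\}$. By Lemma 14 again,
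$$\|\tilde g^i-g^i\|\le2\|\tilde g^{i-1}-g^{i-1}\|+C^{d_i}|e_t(g-g^{i-1})|_* .$$
Hence $\|\tilde g^n-g^n\|\le C^s\delta$, and (12) gives $|F(A\cup\{j\})-F(A)|\le C^s\delta$. Since $q\le1/2$ and $\delta=q^\ell$, Proposition 6 yields a constant $C_0$ such that
$$E_S|\hat\beta-F([p])|\le q^{\ell/2-C_0s}. \tag{14}$$
This is at most $2^{-\ell/4}$ when $s\le\ell/(4C_0)$.

*Choice of the degrees.* Choose $n_0$ with $(1-\eta/2)^{2n_0}\le1/4$. Let the $d_i$ run through $1,2,4,\dots,d$, each repeated $n_0$ times, so that $s\le2n_0d$. Take $A=[p]$, and let $\epsilon_k$ be the value of $\|g^i-g\|_t^2$ after the last step of degree $k$. Both $\mu_t$ and $1/e_t$ have bounded gradients. By (13) and the approximation bound in Section B.1,
$$\epsilon_{2k}\le\epsilon_k/4+C/k .$$
Hence $\epsilon_d\le C/d$, and (12) gives $|F([p])-\beta|\le C/d$. Let $d$ be the largest power of two with $2n_0d\le\ell/(4C_0)$. With (14), the error is then at most $C/\ell$. If there is no such $d$, then $\ell$ is bounded, and the rule $\hat\beta=0$ suffices.

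If the $\mu_t$ are linear, take instead all $d_i=1$ and $s=\lfloor\ell/(4C_0)\rfloor$. For $A=[p]$, inequality (13) gives $\|m-\mu_t\|_t\le(1-\eta/2)^s$. By (12) and (14), the error is at most $C\exp(-c\ell)=C\delta^{c/\log(1/q)}$. ■

## C Proofs of Proposition 2 and Corollary 9

**Proof of Proposition 2.** i) By Brascamp and Lieb (1976), $\operatorname{Var}(g)\le\kappa E|\nabla g|^2$, and every marginal density satisfies the same lower bound on the curvature. This gives the first inequality in (A.4).

We prove $E|\nabla P|^2\le\kappa d\operatorname{Var}(P)$ by induction on $d$, the case $d=0$ being trivial. Let $\mathcal LP=\sum_j\partial_j^2P-\nabla\psi\cdot\nabla P$. Integration by parts and the induction hypothesis, applied to each $\partial_jP$, give
$$E(\mathcal LP)^2=\sum_jE|\nabla\partial_jP|^2+E(\nabla P'\,\nabla^2\psi\,\nabla P)\le\kappa d\,E|\nabla P|^2 .$$
Since $E|\nabla P|^2=-E\{(P-EP)\mathcal LP\}$, the Cauchy-Schwarz inequality completes the induction.

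For the second claim we use the following result. If a distribution has density $\exp(-\psi)$ with $\nabla^2\psi\ge\kappa^{-1}I$, then every $L$-Lipschitz function is within $L^2$ distance $CL(\kappa/d)^{1/2}$ of a polynomial of degree at most $d$, in any dimension. This is classical for Gaussian distributions. The general case was announced by Bizeul and Klartag; see Chandrasekaran, Gaitonde, Moitra and Vasilyan (2026) and arXiv:2612.44755, Theorem 1.1. Replacing $X_j$ by $EX_j$ for $j\in H$ changes $f$ by at most $\delta|H|$ in $L^2$, since $\operatorname{Var}(X_j)\le\kappa$. It leaves an $L$-Lipschitz function of the remaining covariates, to whose distribution the result applies.

ii) The first inequality in (A.4) follows from $\operatorname{Var}(P\mid\mathbf X_{-j})\le(\partial_jP)^2$. This inequality alone gives the upper bound $EP^2\le C|c|^2$ in Lemma 3. Applied to each $\partial_jP$, it gives $E|\nabla P|^2\le C|c|^2$. As $P$ may be centred, it remains to show that $|c|^2\le C\,EP^2$. It suffices to bound the coefficients of the highest degree $k\le d$. Their contribution to $P$ can then be subtracted, and the argument repeated. These coefficients are the ordinary coefficients of the monomials of degree $k$.

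Mark each vertex of the graph independently with probability $1/2$. Let $J$ be the union of the marked connected components with at most $d$ vertices. Any set of at most $d$ vertices lies in $J$ with probability at least $2^{-d(\kappa+1)}$. Given the covariates outside $J$, the components are independent, and each configuration of a component has probability at least $\kappa^{-d}$.

Orthonormalize the monomials within each component in order of increasing degree, and take products over components. Conditionally, $P$ is a combination of those products that have degree at most $k$. Each of them contains a bounded number of monomials, with bounded coefficients. Each monomial of degree $k$ occurs in a bounded number of them, since they must involve exactly the same components as the monomial. The squared coefficients of the monomials of degree $k$ in $\mathbf X_J$ therefore sum to at most $C\,E(P^2\mid\mathbf X_{[p]\setminus J})$. Averaging over the conditioning variables and over $J$ completes the proof. ■

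**Proof of Corollary 9.** Put each recorded covariate in a set $S_1$ with probability $1/2$, and let $\mathbf W=\mathbf X_{S_1}$. Given $S_1$, the other covariates are recorded independently with probability $q/(2-q)$.

After centring, write $\mathbf X=\Gamma U+\xi$, with independent $U\sim N(0,I_k)$ and $\xi\sim N(0,\Psi)$. Let $\gamma_j'$ be the rows of $\Gamma$, and put $Q=I+\sum_{j\in S_1}\gamma_j\gamma_j'$. The predictor $Q^{-1}\sum_{j\in S_1}\gamma_jX_j$ of $U$ has error covariance at most $\kappa Q^{-1}$. The covariance of the other covariates given $\mathbf W$ is therefore at most $2\kappa(1+V)I$, where $V=\sum_{j\notin S_1}\gamma_j'Q^{-1}\gamma_j$. It is at least $\kappa^{-1}I$, being a Schur complement of a matrix with this lower bound.

By the Sherman-Morrison formula, adding $j$ to $S_1$ reduces $\gamma_j'Q^{-1}\gamma_j$ by a factor of at most $1+\kappa$. Hence
$$EV\le\frac{2(1+\kappa)}q\,E\sum_{j\in S_1}\gamma_j'Q^{-1}\gamma_j\le\frac{2(1+\kappa)k}q .$$
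Outside an event for $S_1$ of probability at most $\varepsilon/8$, the conditional covariance thus has eigenvalues bounded in terms of $\varepsilon,q,\kappa$ and $k$. Proposition 2 i) and Theorem 8, with accuracy $\varepsilon/2$, then apply given each value of $\mathbf W$. Average the resulting rule over $\mathbf W$ and over the random choice of $S_1$ within $S$. The exceptional event contributes at most $\varepsilon/2$ to the error. ■
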